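# BALANCED WEIGHTS FOR PATH AUXILIARY MCMC: A SHORT PROOF AND A CORRECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The path auxiliary sampler builds a Metropolis-Hastings proposal from several informed local moves. The main theorem of Sun, Dai, Xia and Ramamurthy (2022) states that locally balancing weight functions are asymptotically optimal for this sampler in Peskun ordering. Read literally, as an inequality between all transition probabilities, the theorem is false, even for independent bits. We give a short proof of a corrected theorem under the original hypotheses: the inequality holds outside a set of exponentially small probability. The proof needs only that a geometric mean lies between the minimum and the arithmetic mean. With two further lemmas, we prove the spectral gap conclusion in full and at the originally claimed rate, and the asymptotic variance conclusion up to an additive term that cannot be removed.

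## 1 INTRODUCTION

An informed proposal on a discrete space weights each neighbor $y$ of the current state $x$ by a function of $\pi(y)/\pi(x)$, where $\pi$ is the target. For a single move, Zanella (2020) showed that in high dimension nothing is lost by requiring this function to be locally balancing. Sun et al. (2022) compose several moves before the accept-reject test. Their Theorem 2, which we call the *optimality theorem*, asserts the same conclusion for the resulting sampler.

Their proof compares the global extrema of two normalizers. However, its equations 47 and 48 pass from a normalizer on the path to a global extremum using a constant that only controls neighboring states. We show that the entrywise conclusion itself fails, so the literal statement has no proof.

In this work, we keep the hypotheses and the balancing function of Sun et al. and replace the comparison of extrema by one identity, for the geometric mean of the probabilities of a path and its reversal. Bounding this mean from below compares the two samplers. Bounding it from above shows that the comparison is favorable at almost every state. This gives Theorem 1, whose entire proof is Sec A.1. The same identity leads to Theorem 2, which compares spectral gaps and asymptotic variances with no exceptional set.

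## 2 BACKGROUND

**Informed Proposal:** Identify a product of $n$ sets of size $M\ge2$ with $\mathcal X=\mathbb Z_M^n$. The neighbors of $x$ are the states $x+s$, where $s$ ranges over the set $S$ of the $N=n(M-1)$ vectors with exactly one nonzero coordinate. A weight function $u:(0,\infty)\to(0,\infty)$ defines
$$Q_u(x,x+s)=\frac{u(\pi(x+s)/\pi(x))}{Z_u(x)},\qquad Z_u(x)=\sum_{s\in S}u\Big(\frac{\pi(x+s)}{\pi(x)}\Big).$$
The class $\mathcal G$ of *locally balancing* functions is defined by $u(t)=tu(1/t)$. The class $\mathcal F$ of *ideal* functions consists of the nondecreasing $u$ with $u(1)=1$ and $tu(t)u(1/t)\le1$ for $t\le1$.

**Path Auxiliary Sampler:** For a path $\sigma=(\sigma_0,\dots,\sigma_L)$ of successive neighbors, with reversal $\bar\sigma$, put
$$F_u(\sigma)=\pi(\sigma_0)\prod_{l=1}^LQ_u(\sigma_{l-1},\sigma_l),\qquad J_u(\sigma)=\min\{F_u(\sigma),F_u(\bar\sigma)\}.$$
Thus $F_u$ is a probability distribution on the paths of each given length. The sampler draws $L$ from a prior $\alpha$, takes $L$ steps of $Q_u$, and accepts the endpoint with probability $J_u(\sigma)/F_u(\sigma)$. For $x\ne y$, its kernel satisfies
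$$\pi(x)P_u(x,y)=\sum_L\alpha(L)\sum_{\sigma:\ \sigma_0=x,\ \sigma_L=y}J_u(\sigma).\tag{1}$$
Since $J_u(\sigma)=J_u(\bar\sigma)$, the kernel is $\pi$-reversible.

**Spectral Gap and Asymptotic Variance:** Inner products and norms are those of $L^2(\pi)$. Write $\mathcal E_u(h)=\langle h,(I-P_u)h\rangle$. The spectral gap $\mathrm{Gap}(P_u)$ is the minimum of $\mathcal E_u(h)/\mathrm{var}_\pi(h)$ over nonconstant $h$. Let $\phi$ have mean zero, with coefficients $\phi_j$ in an orthonormal eigenbasis of $I-P_u$ with eigenvalues $\lambda_j$. Its asymptotic variance is $\mathrm{var}_\pi(\phi,P_u)=2T_u(\phi)-\|\phi\|^2$, where
$$T_u(\phi)=\sum_{j:\,\phi_j\neq0}\frac{\phi_j^2}{\lambda_j}=\sup_h\{2\langle\phi,h\rangle-\mathcal E_u(h)\}\in[0,\infty].\tag{2}$$

**Peskun Ordering:** Following Zanella (2020), Sun et al. call $P_g$ $c$ times more efficient than $P_f$ when (P) below holds, because it implies (G) and (V) (Peskun, 1973; Tierney, 1998).

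- **(P)** $P_g(x,y)\ge cP_f(x,y)$ for all $x\ne y$.
- **(G)** $\mathrm{Gap}(P_g)\ge c\,\mathrm{Gap}(P_f)$.
- **(V)** $\mathrm{var}_\pi(\phi,P_g)\le\frac1c\mathrm{var}_\pi(\phi,P_f)+\frac{1-c}c\mathrm{var}_\pi(\phi)$ for all $\phi$.

**The Optimality Theorem:** Consider positive targets indexed by $n$. The conditional independence graph joins two coordinates unless they are independent given all the others. Let $d_n$ be its maximum degree. The hypotheses are:

1. $d_n/n\to0$.
2. $\pi(y)/\pi(x)\le C$ for all neighbors $x,y$.
3. $\alpha$ is supported on $\{1,\dots,U\}$.

The claim is that every $f\in\mathcal F$ admits a $g\in\mathcal G$ for which (P), and hence (G) and (V), hold with $c\to1$. The published proof states the rate $c=1-O(d_n/n)$. To include $d_n=0$, we express rates in terms of
$$\delta=(d_n+1)/n\le1.$$

## 3 OPTIMALITY OF BALANCED PROPOSALS

A product distribution shows what can go wrong. Take $\mathcal X=\{0,1\}^n$ and $\pi(x)\propto2^{-|x|}$, where $|x|$ counts the ones, so that $d_n=0$ and $C=2$. The ideal function $f(t)=t$ prefers deleting a given one to inserting a given one by a factor of 4. For every balancing function this factor is 2. A transition near the mode that needs one deletion is therefore twice as likely under $f$.

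**Proposition 1.** *For this target and this $f$, all $g\in\mathcal G$ give the same kernel, and the following hold.*

1. *For every fixed bounded prior other than the point mass at 1, there are states $x_n\ne y_n$ with $P_g(x_n,y_n)/P_f(x_n,y_n)\to1/2$. Hence (P) cannot hold with $c\to1$.*
2. *For $\alpha(3)=1$, (V) cannot hold with $c\to1$.*

The proof is in Sec A.5. In the rest of this section we assume hypotheses 1–3, fix $f\in\mathcal F$, and use the balancing function chosen by Sun et al.,
$$g(t)=\sqrt{t f(t)f(1/t)}\in\mathcal G.$$
The constants $K$ in both theorems depend only on $f,C,M,U$. The proofs use only that $f$ is bounded above and away from zero on $[1/C,C]$, so they also cover functions that are not ideal.

### 3.1 TRANSITION PROBABILITIES

**Theorem 1.** *For every $\varepsilon\ge\delta$ there is a set $\mathcal X_\varepsilon$ with $\pi(\mathcal X_\varepsilon)\ge1-e^{-\varepsilon^2/\delta}$ such that*
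$$P_g(x,y)\ge e^{-K\varepsilon}P_f(x,y)\qquad\text{for all }x\in\mathcal X_\varepsilon\text{ and all }y\ne x.$$

With $\varepsilon=\delta^{1/3}$, this is (P) with $c\to1$ on a set whose probability tends to one. For fixed $\varepsilon$, the exceptional probability is exponentially small in $n/(d_n+1)$.

The proof rests on the function $\beta=Z_g/Z_f$ and the relations
$$J_f(\sigma)\ \le\ \underbrace{\sqrt{F_f(\sigma)F_f(\bar\sigma)}}_{=\ e^{O(L^2\delta)}\,\beta(\sigma_0)^L\,F_g(\sigma)}\ \le\ \frac{F_f(\sigma)+F_f(\bar\sigma)}2 .$$
The left inequality says that $f$ can beat $g$ only by a factor of about $\beta^L$. The right one, summed over paths, bounds every moment of $\beta$. See Sec A.1.

### 3.2 SPECTRAL GAP AND ASYMPTOTIC VARIANCE

A set of small probability may contain the bottleneck of a chain, so Theorem 1 does not by itself imply (G). Nevertheless, (G) holds as originally claimed.

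**Theorem 2.** *We have*
$$\mathrm{Gap}(P_g)\ge(1-K\delta)\,\mathrm{Gap}(P_f),$$
*and, for every $\phi:\mathcal X\to\mathbb R$,*
$$\mathrm{var}_\pi(\phi,P_g)\le(1+K\delta)\,\mathrm{var}_\pi(\phi,P_f)+K\,\mathrm{var}_\pi(\phi).$$

By Proposition 1, the coefficient of $\mathrm{var}_\pi(\phi)$ cannot be replaced by $o(1)$. That term is negligible whenever the autocorrelation time $\mathrm{var}_\pi(\phi,P_f)/\mathrm{var}_\pi(\phi)$ diverges.

The proof has two steps. First, the average of $\beta^L$ remains at most about 1 when $\pi$ is reweighted by a slowly varying function (Lemma 1). Second, the gradient of a slowly relaxing function varies slowly (Lemma 2). See Secs A.2–A.4.

## 4 RELATED WORKS

Zanella (2020) proves (P) for single moves using the weight $\min\{f(t),tf(1/t)\}$, whose normalizer is at most $Z_f$ at every state. That result is unaffected by Proposition 1. From Sun et al. (2022) we take the choice of $g$, the bound of a minimum by a geometric mean, the slow variation of normalizers, and the telescoping of the balanced acceptance ratio. All are derived again below. Sun, Dai and Schuurmans (2022) study growing path lengths on product targets, and Livingstone et al. (2025) compare the gaps of balanced jump processes and Metropolis-Hastings chains. We know of no other proof or correction of the optimality theorem.

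Peskun ordering on a set of high probability was introduced by Gagnon & Maire (2021), and Theorem 1 is an ordering of their type. Their passage to asymptotic variances requires the exceptional probability to be small relative to a power of certain spectral gaps. Theorem 2 needs no such condition.

Our tools also have precedents. Means of a kernel and its reversal are studied by Choi & Wolfer (2023). Obtaining concentration from a reversal symmetry, without a mixing assumption, is in the spirit of Chatterjee (2007). Lemma 1 is a version of the classical ground state computation for Dirichlet forms. Lemma 2 is an approximate Bochner identity for commuting moves, of the kind developed by Boudou et al. (2006) following Bakry & Émery (1985).

## 5 DISCUSSION AND CONCLUSION

The three assertions in the optimality theorem have different outcomes. The gap comparison is true. The entrywise comparison needs an exceptional set, and the variance comparison needs a larger additive term. With these two necessary changes, all three hold under the original hypotheses, which supports the use of balancing weights in the path auxiliary sampler. Like the original statement, our results concern bounded path lengths.

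## A PROOFS

Implied constants depend only on $f,C,M,U$. The one exception is Lemma 1, where we first allow dependence on $\alpha$ and then remove it in a remark.

### A.1 PROOF FOR THEOREM 1

*Proof.* Let $u\in\{f,g\}$. By hypothesis 2, the $N$ terms of $Z_u(x)$ lie between two positive constants. If $s$ changes coordinate $i$, conditional independence shows that $\pi(x+s)/\pi(x)$ depends only on $x_i$ and the coordinates adjacent to $i$. Changing one coordinate of $x$ therefore alters at most $\delta N$ terms, and
$$Z_u(y)=e^{O(\delta)}Z_u(x)\qquad\text{for neighbors }x,y.\tag{3}$$

For a path of any length $L$, put $t_l=\pi(\sigma_l)/\pi(\sigma_{l-1})$. Since $\pi(\sigma_L)=\pi(\sigma_0)\prod_l t_l$,
$$F_u(\sigma)=\pi(\sigma_0)\prod_{l=1}^L\frac{u(t_l)}{Z_u(\sigma_{l-1})},\qquad F_u(\bar\sigma)=\pi(\sigma_0)\prod_{l=1}^L\frac{t_l\,u(1/t_l)}{Z_u(\sigma_l)}.\tag{4}$$
By (3), each normalizer here is within a factor $e^{O(L\delta)}$ of its value at $\sigma_0$. With $\beta=Z_g/Z_f$, the definition of $g$ gives
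$$W(\sigma):=\sqrt{F_f(\sigma)F_f(\bar\sigma)}=e^{O(L^2\delta)}\,\beta(\sigma_0)^L\,F_g(\sigma).\tag{5}$$

*The geometric mean is at least the minimum.* As $g$ is balancing, (3) and (4) give $J_g=e^{O(\delta)}F_g$ for $L\le U$. Hence
$$J_f(\sigma)\le W(\sigma)=e^{O(\delta)}\beta(\sigma_0)^LJ_g(\sigma)\qquad(L\le U).\tag{6}$$

*The geometric mean is at most the arithmetic mean.* So the sum of $W$ over the paths of any length $m$ is at most 1. By (5), there is a constant $K_0$ with
$$\mathbb E_\pi[\beta^m]\le e^{K_0m^2\delta}\qquad\text{for all }m\ge1.\tag{7}$$

Take $m=\lceil\varepsilon/\delta\rceil$, so that $\varepsilon\le m\delta\le2\varepsilon$, and let $\mathcal X_\varepsilon=\{\beta\le e^{(K_0+1)m\delta}\}$. By Markov's inequality, its complement has probability at most $e^{-m^2\delta}\le e^{-\varepsilon^2/\delta}$. For paths starting in $\mathcal X_\varepsilon$, (6) gives $J_f\le e^{O(\varepsilon)}J_g$. Summing in (1) proves the theorem. □

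**Remark:** Let $\kappa_u=\max Z_u/\min Z_u$. By (7) with $m=1$, we have $\min\beta\le e^{K_0\delta}$, and so $\max\beta\le\kappa_f\kappa_ge^{K_0\delta}$. Thus (6) gives (P) at all states with $c=e^{-O(\delta)}(\kappa_f\kappa_g)^{-U}$. This recovers the literal optimality theorem whenever $\kappa_f,\kappa_g\to1$, the condition implicitly used in equations 47 and 48 of Sun et al.

### A.2 PROOF FOR LEMMA 1

**Lemma 1.** *If $\alpha(L)>0$, then for every $v:\mathcal X\to\mathbb R$,*
$$\langle\beta^Lv,v\rangle\le(1+O(\delta))\|v\|^2+O(\mathcal E_g(v)).$$

*Proof.* All sums are over paths of length $L$. Since $W(\sigma)=W(\bar\sigma)$,
$$\sum_\sigma W(\sigma)v(\sigma_0)^2=\sum_\sigma W(\sigma)v(\sigma_0)v(\sigma_L)+\frac12\sum_\sigma W(\sigma)\big(v(\sigma_L)-v(\sigma_0)\big)^2.$$
The left side is $e^{O(\delta)}\langle\beta^Lv,v\rangle$ by (5). The first sum on the right is at most
$$\frac12\sum_\sigma\big[F_f(\sigma)v(\sigma_0)^2+F_f(\bar\sigma)v(\sigma_L)^2\big]=\|v\|^2.$$
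Since $\beta$ is bounded, (6) gives $W=O(J_g)$. By (1), the last sum is $O(\mathcal E_g(v)/\alpha(L))$. □

**Remark:** The constants can be chosen independently of $\alpha$. Let $D_L(v)$ be the mean squared increment of $v$ over $L$ uniformly random moves started from $\pi$, and put $m=U!$. The proof above, applied to length $m$, gives
$$\langle(\beta^m-1)v,v\rangle\le O\big(\delta\|v\|^2+D_m(v)\big).$$
Cutting the path into $m/L$ blocks and using hypothesis 2 gives $D_m=O(D_L)$ for every $L\le U$. Hence $D_m=O(\sum_L\alpha(L)D_L)=O(\mathcal E_g)$, because $J_g(\sigma)$ is of order $\pi(\sigma_0)N^{-L}$. Finally, $\beta^L-1\le\frac Lm(\beta^m-1)$ by concavity.

### A.3 PROOF FOR LEMMA 2

We describe a path by its starting point and its word of moves $w=(s_1,\dots,s_L)$, and write $|w|=L$. Let $\mathbb E_w$ denote the average with $L\sim\alpha$ and independent uniform letters in $S$. Define
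$$\tau_wh(x)=h(x+s_1+\dots+s_L),\qquad\nabla_wh=\tau_wh-h.$$
These operators commute, and $\|\tau_wh\|=O(\|h\|)$ by hypothesis 2. For the path $\sigma$ from $x$ with word $w$, put
$$c_w(x)=\frac{N^LJ_g(\sigma)}{\pi(x)}=e^{O(\delta)}\Big(\frac N{Z_g(x)}\Big)^L\prod_{l=1}^Lg(t_l).\tag{8}$$
These coefficients lie between two positive constants. With $A=I-P_g$, equation (1) and reversibility give
$$Ah=-\mathbb E_w[c_w\nabla_wh],\qquad\langle h,Ah'\rangle=\tfrac12\mathbb E_w\langle c_w\nabla_wh,\nabla_wh'\rangle.\tag{9}$$

**Lemma 2.** *Given $h:\mathcal X\to\mathbb R$, put $v_z=\sqrt{c_z/2}\,\nabla_zh$ for each word $z$. Then*
$$\mathbb E_z\|v_z\|^2=\mathcal E_g(h),\qquad\mathbb E_z\,\mathcal E_g(v_z)=\|Ah\|^2+O(\delta\,\mathcal E_g(h)).$$

*Proof.* The first identity is (9).

Say that words $w,z$ *interact* if a letter of $w$ and a letter of $z$ change equal or adjacent coordinates. Set $b(w,z)=\delta+\mathbf 1\{w,z\text{ interact}\}$. This function is symmetric, and a union bound gives $\mathbb E_wb(w,z)\le(1+U^2)\delta$ for every $z$. If $w,z$ do not interact, shifting $x$ by $z$ leaves every $t_l$ in (8) unchanged. Together with (3) and the boundedness of $c_w$, this shows that in all cases
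$$|\nabla_zc_w|=O(b(w,z)).\tag{10}$$

Write $h_z=\nabla_zh$. For positive $c,c'$ and real $a,a'$,
$$(\sqrt{c'}a'-\sqrt c\,a)^2=(c'a'-ca)(a'-a)+(\sqrt{c'}-\sqrt c)^2aa',$$
and $(\sqrt{c'}-\sqrt c)^2\le|c'-c|$. Apply this in (9) with $(c,a)=(c_z,h_z)$ and $(c',a')=(\tau_wc_z,\tau_wh_z)$. By (10) and Cauchy–Schwarz,
$$2\mathcal E_g(v_z)=\langle c_zh_z,Ah_z\rangle+O(\delta\|h_z\|^2).$$
Since shifts commute, the first formula in (9) gives
$$Ah_z=\nabla_zAh+\mathbb E_w[(\nabla_zc_w)\,\tau_zh_w].$$
Substituting and using (10) again,
$$2\mathcal E_g(v_z)=\langle c_z\nabla_zh,\nabla_zAh\rangle+O\Big(\mathbb E_w\big[b(w,z)(\|h_z\|^2+\|h_w\|^2)\big]\Big).$$
Now average over $z$. The first term becomes $2\|Ah\|^2$ by (9). By the symmetry of $b$, the error becomes $O(\delta\,\mathbb E_z\|h_z\|^2)=O(\delta\,\mathcal E_g(h))$. □

### A.4 PROOF FOR THEOREM 2

*Proof.* By (1) and (6), $\mathcal E_f(h)\le e^{O(\delta)}\mathbb E_z\langle\beta^{|z|}v_z,v_z\rangle$. Lemmas 1 and 2 then give a constant $K_1$ such that, for every $h$,
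$$\mathcal E_f(h)\le\kappa\,\mathcal E_g(h)+K_1\|Ah\|^2,\qquad\kappa=1+K_1\delta.\tag{11}$$

*Spectral gap.* Let $\lambda=\mathrm{Gap}(P_g)$. Each value of $x_1$ has probability at least $1/(CM)$, and by (8) a step of $P_g$ changes $x_1$ with probability $O(1/n)$. The test function $\mathbf 1\{x_1=0\}$ therefore shows that $\lambda=O(1/n)=O(\delta)$. Applying (11) to a mean-zero eigenfunction with $Ah=\lambda h$ gives
$$\mathrm{Gap}(P_f)\le(\kappa+K_1\lambda)\lambda=(1+O(\delta))\,\mathrm{Gap}(P_g).$$

*Asymptotic variance.* We may assume that $\phi$ has mean zero. Insert (11) into the supremum in (2) and maximize in an eigenbasis of $A$. If $\phi$ has a component in $\ker A$, then $T_f(\phi)=\infty$ and there is nothing to prove. Otherwise,
$$\kappa\,T_f(\phi)\ge\sum_{j:\,\phi_j\ne0}\frac{\kappa\,\phi_j^2}{\kappa\lambda_j+K_1\lambda_j^2}\ge\sum_{j:\,\phi_j\ne0}\Big(\frac1{\lambda_j}-K_1\Big)\phi_j^2=T_g(\phi)-K_1\|\phi\|^2.$$
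Hence $\mathrm{var}_\pi(\phi,P_g)\le\kappa\,\mathrm{var}_\pi(\phi,P_f)+(\kappa-1+2K_1)\|\phi\|^2$. □

### A.5 PROOF FOR PROPOSITION 1

*Proof.* Let $u$ be $f$ or a balancing function, and put $\theta=u(2)/u(1/2)$. Then $\theta=4$ for $f$, and $\theta=2$ for every $g\in\mathcal G$. From a state with $k$ ones, $Q_u$ flips a given zero with probability $1/(n+(\theta-1)k)$, and a given one with $\theta$ times that probability. Thus $P_u$ depends on $u$ only through $\theta$. A path of bounded length that changes $|x|$ by $r$ is accepted with probability $\min\{1,(\theta/2)^r\}+o(1)$.

*Part 1.* Let $L\ge2$ be the largest length with $\alpha(L)>0$. Take $x_n=e_1$ and $y_n=e_2+\dots+e_L$, where the $e_i$ are the unit vectors. These states are at distance $L$, so exactly $L!$ paths contribute. Each has one deletion and has $r=L-2\ge0$. Therefore
$$P_u(x_n,y_n)=(1+o(1))\,\alpha(L)\,L!\,\theta\,n^{-L},$$
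and the ratio of the two kernels tends to $2/4$.

*Part 2.* By symmetry, $|x|$ evolves as a reversible chain. Call its kernel $R$ and its stationary probabilities $\pi_k$. Fix a small $q>0$, let $k=\lfloor qn\rfloor$, and take
$$h=\frac{\mathbf 1\{|x|=k\}}{\sqrt{\pi_k}}-\frac{\mathbf 1\{|x|=k+1\}}{\sqrt{\pi_{k+1}}}.$$
By reversibility,
$$\mathcal E_u(h)=2-R(k,k)-R(k+1,k+1)+2\sqrt{R(k,k+1)R(k+1,k)}.$$
As $n\to\infty$, each of the three moves is a deletion with conditional probability tending to $p=\theta q/(1+(\theta-1)q)$. Hence
$$R(k,k+1)\to3p(1-p)^2,\qquad R(k+1,k)\to3p^2(1-p)\cdot\frac2\theta.$$
Three flips change the parity of $|x|$, so the diagonal entries of $R$ are rejection probabilities. In the limit, rejection requires at least two deletions, so these entries tend to limits of at most $3p^2$. Consequently, as $q\to0$,
$$\lim_{n\to\infty}\mathcal E_u(h)=2+6\sqrt2\,\theta\,q^{3/2}+O(q^2).$$
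For a sufficiently small fixed $q$, it follows that $\mathcal E_g(h)/\mathcal E_f(h)$ tends to a limit below 1.

Take $\phi=(I-P_f)h$, which has mean zero. By (2), $T_f(\phi)=\mathcal E_f(h)$ and $T_g(\phi)\ge2\mathcal E_f(h)-\mathcal E_g(h)$. Thus $\liminf_n T_g(\phi)/T_f(\phi)>1$. But (V) states that $T_g(\phi)\le T_f(\phi)/c$, so it cannot hold with $c\to1$. □
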